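# Inferring Chains and Cycles from Walks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Aslam and Rivest showed that a smallest undirected, edge-colored graph of maximum degree 2 can be found in polynomial time from the colors seen along a walk. We give a short, self-contained proof that covers end-to-end walks on chains, general walks on chains, and walks on cycles. As in their algorithm, cycles of length 1 and 2 are allowed. A single cancellation lemma replaces their confluence arguments, and no analysis of overlapping substrings is needed.

## 1 Introduction

Let $G$ be an undirected graph whose edges carry colors from a set $\Sigma$. The *output* of a walk in $G$ is the string of colors on the edges it crosses. Given a nonempty string $y$, how small can $G$ be if it has maximum degree 2 and some walk in it has output $y$? A walk stays in one component, so it is enough to find a shortest linear chain and a shortest cycle. For $y=\mathtt{abccbbcabba}$, these are the chain $\mathtt{abcab}$ and the triangle $\mathtt{abc}$.

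Aslam and Rivest [1] solved this problem in polynomial time. They showed that the shortest chain is the normal form of $y$ under three rewrite rules, and that one rule suffices if the walk must run from end to end. For $|y|=n$, their algorithms take $O(n^3)$ time for chains and $O(n^5)$ time for cycles. We prove these results, for every order of rewriting, with time $O(n^3)$ in all three cases. Our contribution is the proof.

The argument in [1] depends on the confluence of the rules. This is reduced to a case analysis of overlapping patterns, which is only sketched. We instead compare the rules directly with walks in an optimal graph, and obtain uniqueness of normal forms (up to reversal, for general walks) as a consequence.

Raghavan [6] gave an $O(n\log n)$ algorithm and proved NP-completeness for degree bounds above 2. He also reduced the general chain and cycle problems to the end-to-end problem in linear time. We rely on the account in [2] for this reduction, and claim no novelty for our description of the shortest cycle. Narisada, Hendrian, Yoshinaka and Shinohara [2] reached linear time, quoting the normal form theorem from [1]. Those algorithms are faster than ours; our concern is the theorem beneath them.

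Pratt-Hartmann [5] proved the corresponding uniqueness theorem for chains with colored vertices. The proof in his extended version compares two walks in a minimal counterexample, with seven cases and further subcases for the relative positions of their turns. In our cancellation lemma the cases are just the rewrite rules, and the one walk we examine can turn in only two places.

Several ingredients are borrowed. The rules and the shortest-segment argument of Lemma 2 come from [1]; the latter also appears in [5, Lemma 6]. Induction on the length of the contracted pattern is used in the sketch in [1, Section 6.1], and end markers are used in [2]. The identity in Lemma 3 is the defining law of regular $*$-semigroups [3], and for binary relations it is Riguet's difunctionality [7]. Polák [4] gives canonical forms for a related word problem.

Section 2 explains the idea, and Section 3 fixes notation and states the lemmas. Sections 4 and 5 treat chains and cycles. Section 6 proves the cancellation lemma and returns to confluence.

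## 2 Intuition

Write $x^R$ for the reverse of a string $x$. Crossing a stretch colored $x$ forward, backward and forward again produces $xx^Rx$, which suggests replacing $xx^Rx$ by $x$. The difficulty is that a walk can produce this string in other ways. On the chain $\mathtt{abba}$, we can produce $\mathtt{ab\,ba\,ab}$ by crossing the whole chain and taking two steps back.

That walk nevertheless ends at the middle vertex, just where the walk $\mathtt{ab}$ ends. So we keep track only of *which pairs of vertices a string can connect*. Suppose that the graph cannot produce $xx^Rx$ without turning, and that no walk can turn while producing $x$. Then a walk producing $xx^Rx$ must turn between two of its three blocks, and those two blocks cancel. If a walk can turn while producing $x$, then $x$ itself can be rewritten, and induction applies.

## 3 Preliminaries

From now on every graph is a chain or a cycle, and its length is its number of edges. For $z\in\Sigma^+$, the *chain $z$* has the colors of $z$ from left to right, and the *cycle $z$* is obtained by identifying its two ends. Cycles of length 1 and 2 are allowed.

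A *step* crosses an edge in one of two directions; a loop also has two directions. A walk *turns* when a step is followed by its reverse, and is *straight* if it never turns. Since degrees are at most 2, a straight walk is determined by its first step and its length. Hence *two straight walks that meet at a turn retrace each other for the length of the shorter one*.

We say that a string $y\in\Sigma^+$ *is a walk on $G$* if it is the output of one. A walk on a chain is *end-to-end* if it starts at the left end and finishes at the right end. In [1] a walk must also use every edge. This does not change the shortest chains or cycles for $y$, since an unused edge could be contracted.

The rewrite rules are the following, where $x\in\Sigma^+$ and $p,q\in\Sigma^*$:

$$
pxx^Rxq\to_{\rm B}pxq,\qquad x^Rxq\to_{\rm H}xq,\qquad pxx^R\to_{\rm T}px .
$$

A string is *irreducible* if none of the three rules applies; its reverse is then irreducible too. An *HBT-normal form* of $y$ is any irreducible string obtained from $y$ by these rules. A *B-normal form* is any string obtained by applying rule B for as long as possible. Both exist, because each rule shortens the string. We do not assume that they are unique.

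**Lemma 1.**

(a) *Let $W$ be a walk on $G$ with output $z$. Every string that is a walk on the chain $z$ is a walk on $G$, and end-to-end walks give walks with the same start and finish as $W$. If $W$ is closed, every string that is a walk on the cycle $z$ is also a walk on $G$.*

(b) *If a sequence of rewrites takes $y$ to $z$, then $y$ is a walk on the chain $z$. It is an end-to-end walk if only rule B is used.*

**Proof:** For (a), send the $i$th edge of $z$ to the $i$th step of $W$. For a single rewrite in (b), cross the stretch $x$ three times (rule B) or twice (rules H and T). Part (a) extends this to sequences of rewrites. ∎

**Lemma 2.** *A walk with irreducible output is straight.*

**Proof:** Suppose the walk turns. Cut it at its turns into straight segments, and let $s$ be the output of a shortest segment. Each neighboring segment retraces this one in full. If it has two neighbors, the output contains $s^Rss^R$. If it is the first segment, the output begins with $ss^R$. If it is the last, the output ends with $s^Rs$. In each case a rule applies. ∎

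**Definition 1.** A *zigzag* is a string $xx^Rx$ with $x\in\Sigma^+$. A graph is *zigzag-free* if no straight walk on it outputs a zigzag.

The reverse of a zigzag is a zigzag. So the chain $z$ is zigzag-free exactly when rule B does not apply to $z$.

**Definition 2.** For a fixed graph, write $u\equiv v$ if, for all vertices $a$ and $b$, there is a walk from $a$ to $b$ with output $u$ exactly when there is one with output $v$.

This is an equivalence relation. If $u\equiv v$, then $puq\equiv pvq$ and $u^R\equiv v^R$.

**Lemma 3 (Cancellation).** *On a zigzag-free chain or cycle, $xx^Rx\equiv x$ for every $x\in\Sigma^+$.*

The proof uses only Lemma 2 and is given in Section 6.1.

**Corollary 1.** *If $y$ is a walk on a zigzag-free chain or cycle $G$, then every HBT-normal form of $y$ is the output of a straight walk on $G$.*

**Proof:** Rule B takes walks on $G$ to walks on $G$, by Lemma 3. So do rules H and T, which only delete a prefix or a suffix. Now apply Lemma 2. ∎

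## 4 Inference of Linear Chains

### 4.1 End-to-End Walks

**Theorem 1.** *Let $\hat y$ be any B-normal form of $y\in\Sigma^+$. Then $\hat y$ is the unique shortest chain on which $y$ is an end-to-end walk.*

**Proof:** Let $z$ be a shortest such chain. It is zigzag-free, since otherwise rule B and Lemma 1 would give a shorter one. By Lemma 3, $\hat y$ is an end-to-end walk on $z$.

Extend the chain and this walk by one edge at each end, using two new colors $\alpha$ and $\omega$. The output $\alpha\hat y\omega$ is irreducible: a pattern $xx^Rx$, $x^Rx$ or $xx^R$ repeats each of its colors, so it cannot contain $\alpha$ or $\omega$, and $\hat y$ contains no zigzag. By Lemma 2 the walk is straight, so $\hat y=z$. ∎

### 4.2 General Walks

**Theorem 2.** *Let $\hat y$ be any HBT-normal form of $y\in\Sigma^+$. Then, up to reversal, $\hat y$ is the unique shortest chain on which $y$ is a walk.*

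**Proof:** Let $z$ be a shortest such chain. As before, it is zigzag-free. By Corollary 1, $\hat y$ is a substring of $z$ or of $z^R$. By Lemma 1(b), $y$ is a walk on $\hat y$, so $|z|\le|\hat y|$. Hence $\hat y$ is $z$ or $z^R$. ∎

## 5 Inference of Cycles

**Theorem 3.** *Let $\hat y$ be any HBT-normal form of $y\in\Sigma^+$, and let $r$ be the shortest nonempty string such that $\hat y$ is a prefix of $rrr\cdots$. Then $r$ is a shortest cycle on which $y$ is a walk, where lengths 1 and 2 are allowed.*

**Proof:** The string $\hat y$ is a walk on the cycle $r$, and hence so is $y$, by Lemma 1. Let $C$ be a shortest cycle on which $y$ is a walk, and suppose that its length $N$ is less than $|r|$.

If $C$ is zigzag-free, then $\hat y$ is the output of a straight walk on $C$, by Corollary 1. So $\hat y$ is a prefix of $ccc\cdots$ for a string $c$ of length $N$, contrary to the choice of $r$. Therefore some straight walk on $C$ outputs a zigzag $xx^Rx$.

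*Suppose $2|x|<N$.* Following this walk once around $C$ reads $xx^Rs$, with $s$ nonempty. The last block $x$ of the zigzag is then a prefix of $sx$. By iteration it is a prefix of $s^kx$ for all $k$, and so of $sss\cdots$. On the cycle $s$ we can therefore walk out along $x$, return, and go around once. This is a closed walk with output $xx^Rs$. By Lemma 1(a), $y$ is a walk on the cycle $s$, which is shorter than $C$, a contradiction.

*Suppose $2|x|\ge N$.* Let $c$ be the string read once around $C$ from the vertex between the first two blocks of the zigzag. Going straight from this vertex in either direction, we first read $x^R$. Thus $c$ and $c^R$ agree in their first $\lceil N/2\rceil$ letters, so $c=c^R$. Unrolling $C$ shows that $y$ is a walk on the chain $c^k$ for large $k$, and $c^k=cc^Rc\cdots$ is a walk on the chain $c$. By Lemma 1(a), $y$ is a walk on a chain of length $N<|r|\le|\hat y|$. This contradicts Theorem 2. ∎

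**Theorem 4.** *Given $y\in\Sigma^+$ of length $n$, the chains of Theorems 1 and 2 and the cycle of Theorem 3 can be found in $O(n^3)$ time, counting a comparison of colors as one operation. Hence so can a smallest graph of maximum degree 2 on which $y$ is a walk.*

**Proof:** A normal form is reached after fewer than $n$ rewrites. To find a rewrite in a string of length $m\le n$, compute for each $0<i<m$ the largest $\rho_i$ such that the $\rho_i$ letters on either side of the $i$th gap mirror each other. Rule B applies exactly when $\rho_i,\rho_j\ge j-i$ for some $i<j$. Rule H applies when some $\rho_i=i$, and rule T when some $\rho_i=m-i$. All this takes $O(n^2)$ time per rewrite. Trying every prefix of $\hat y$ then finds $r$ in $O(n^2)$ time.

A smallest graph, whether measured by edges or by vertices, is the smaller of the chain of Theorem 2 and the cycle of Theorem 3. ∎

The last assertion of Theorem 4 also holds if loops and parallel edges are forbidden. Nothing changes when $|r|\ge3$. When $|r|\le2$, the string $y$ has at most two colors and is a walk on the 4-cycle obtained by repeating $r$. Only a constant number of graphs then need testing, each by tracking the vertices reachable on successive prefixes of $y$.

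## 6 Cancellation and Confluence

### 6.1 Proof of the Cancellation Lemma

We show that $xx^Rx\equiv x$ by induction on $|x|$, according to which rule applies to $x$.

*No rule applies.* A walk with output $x$ can be traversed forward, backward and forward to give $xx^Rx$ with the same start and finish. Conversely, a walk with output $xx^Rx$ consists of three pieces of length $|x|$, each straight by Lemma 2. The graph is zigzag-free, so the walk turns where two pieces meet. These two pieces retrace each other. Deleting them leaves a walk with output $x$ and the same start and finish.

*Rule B applies.* Write $x=ptt^Rtq$ and $u=ptq$. The induction hypothesis for $t$ gives $x\equiv u$. With the hypothesis for $u$, we get

$$xx^Rx\equiv uu^Ru\equiv u\equiv x.$$

*Rule T applies.* Write $x=ptt^R$ and $u=pt$, so that $x=ut^R$. The hypothesis for $t$ gives

$$xx^R=p\,(tt^Rt)\,t^Rp^R\equiv ptt^Rp^R=uu^R .$$

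The hypothesis for $u$ then gives

$$xx^Rx\equiv(uu^Ru)\,t^R\equiv ut^R=x.$$

*Rule H applies.* Then rule T applies to $x^R$, so $x^Rxx^R\equiv x^R$ by the previous case. Reverse both sides. ∎

### 6.2 Confluence

By Theorem 1, every string has exactly one B-normal form. Any two strings obtained from $y$ by rule B can therefore be rewritten to a common string; that is, rule B is confluent. In the same way, Theorem 2 shows that the three rules together are confluent up to reversal.

The qualification is necessary, although Lemma 4 of [1] omits it. We have $\mathtt{abba}\to_{\rm T}\mathtt{ab}$ and $\mathtt{abba}\to_{\rm H}\mathtt{ba}$, and both results are irreducible. They describe the same undirected graph, so the inference problem is unaffected.

## 7 Conclusion

On a zigzag-free chain or cycle, the strings $xx^Rx$ and $x$ connect the same pairs of vertices. This identity follows from a short induction on $x$. It shows that rewriting in any order finds the shortest chain, and that the least period of that chain gives a shortest cycle when lengths 1 and 2 are allowed.
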